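# Realizing gene co-expression networks with prescribed count distributions: a square-root law for the optimal attenuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-expression methods are tested on simulated read counts that combine negative binomial marginals with a chosen correlation network. The simulator of Su, Zhang and Zhao returns that network multiplied by an attenuation factor. We ask how much attenuation is forced by the marginals themselves, whatever simulator is used. For networks with largest eigenvalue at most $s$, and any number of genes, we give an asymptotic formula for the best possible factor that covers every marginal of finite variance. The formula compares the marginal with a Gaussian, in convex order, out to tail probability $s^{-1/2}$. It is attained by a stopped diffusion in which the attenuation of each gene depends only on its own marginal and connectivity. For negative binomial counts with mean $\mu$ and variance $\sigma^2$, the optimal factor is asymptotic to $\mu^2/(\sigma^2\log s)$. When $\mu^2/\sigma^2$ grows like $\log s$, it converges to an explicit curve. Attenuation vanishes if and only if $\mu^2/\sigma^2\gg\log s$, so deeper sequencing alone cannot remove it.

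**Keywords:** convex order; correlation compatibility; gene co-expression networks; multivariate negative binomial distribution; sparse correlation matrices.

## 1 Introduction

A statistical model for co-expression usually specifies two things separately: a distribution for each gene, and a correlation matrix for the network. In their work on cell-type-specific networks, Su, Zhang and Zhao (2021) allow sub-exponential marginals, with negative binomial counts as the leading example. They take the network of each cell type from the class

$$\mathcal U(q,s)=\Big\{R\succ0:\ \max_j\sum_{j'}|R_{jj'}|^q\le s\Big\},\qquad 0\le q<1.$$

To generate such data, their Algorithm 1 lets pairs of genes share Gamma variables, following Ronning (1977), and then applies Poisson sampling. The off-diagonal correlations come out as $bR_{jj'}$, where $b<1$ reflects Poisson noise and approaches one as the counts grow. This suggests a question. *What is the largest $b$ for which some distribution with the given marginals has correlations $bR_{jj'}$, for every network in the class?*

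Earlier work shows that marginals can restrict correlations. The Gaussian copula method (Cario and Nelson, 1997) misses feasible matrices increasingly often as the dimension $p$ grows (Ghosh and Henderson, 2003). With uniform marginals, every correlation matrix is feasible for $p\le9$ (Devroye and Letac, 2015), but not for $p\ge12$ (Wang, Wang and Wang, 2019). Wang and Zhang (2026) find the exact threshold and study shrinkage toward the identity for these marginals; see also Phillips (2026).

The closest results concern symmetric two-point marginals. There the worst-case value of $1/b$ over $p\times p$ matrices is the Grothendieck constant of the complete graph. It is of order $\log p$ (Nemirovski et al., 1999; Charikar and Wirth, 2004; Alon et al., 2006), and was recently shown to equal $\log p-\Theta(\log\log p)$ (arXiv:2612.07169). That result concerns one bounded marginal and depends on the dimension. Counts are skewed and unbounded, and a sparse network may have $s$ far smaller than $p$.

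We answer the question for arbitrary marginals, with no dependence on $p$. Our main result is a *square-root law*: the optimal factor is asymptotically the largest variance of a Gaussian scale mixture that fits under the standardized marginal in convex order, once the two Gaussian tails of probability $s^{-1/2}$ are replaced by their means. The construction also allows each gene its own marginal and connectivity. The matching impossibility result needs no negative correlations. For negative binomial counts we then evaluate the formula and find a transition governed by $\mu^2/(\sigma^2\log s)$.

Several ingredients have precedents. Freezing coordinates of a Brownian motion comes from Lovett and Meka (2015) and Abbasi-Zadeh et al. (2018), and blocking leading singular directions is used by Bansal and Jiang (2025). The reduction to projections of an isotropic vector appears in Wang, Wang and Wang (2019). Grouping coordinates into blocks is also used in arXiv:2612.07169.

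Section 2 sets up the problem and gives the construction, and Section 3 compares it with two existing simulators. Section 4 treats negative binomial counts. Section 5 states the general theorems and Section 6 discusses their limits. All proofs are in the supplement.

## 2 Model and Construction

### 2.1 Problem formulation

Let $F$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and write $Z=(X-\mu)/\sigma$ for $X\sim F$. For a correlation matrix $R$, let $b(F,R)$ be the supremum of all $b\in[0,1]$ such that some random vector with every marginal equal to $F$ has correlation matrix $bR+(1-b)I$. All smaller factors are attained as well, by mixing with an independent vector. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *For an integer $s\ge3$, $\mathcal C_s$ is a class of correlation matrices, of any dimensions, such that (i) $\|R\|\le s$ for all $R\in\mathcal C_s$, and (ii) every positive definite $s\times s$ correlation matrix with nonnegative entries is a principal submatrix of a member of $\mathcal C_s$.*

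The correlation matrices in $\mathcal U(q,s)$ satisfy Assumption 1 in each dimension $p\ge s$. So does the class of all $s\times s$ correlation matrices, and so does the class of all correlation matrices with $\|R\|\le s$. Our results hold for every such class. The quantity of interest is

$$b_s^*(F)=\inf_{R\in\mathcal C_s}b(F,R).$$

Write $Y\le_{\rm cx}Z$ if $\mathbb Ef(Y)\le\mathbb Ef(Z)$ for all convex $f$. For centered variables this is equivalent to

$$\mathbb E(\pm Y-x)_+\le\mathbb E(\pm Z-x)_+\quad\text{for all }x\ge0\text{ and both signs}.\tag{1}$$

Let $G$ be standard normal with density $\varphi$. For $0<u<1/2$, define $z_u$ by $\mathbb P(G>z_u)=u$, and put $t_u=\mathbb E(G\mid G>z_u)$. Replacing both tails by their means gives

$$G_u=\begin{cases}G,&|G|\le z_u,\\ t_u\,\mathrm{sign}(G),&|G|>z_u.\end{cases}$$

The answer will be expressed through the one-dimensional quantity

$$B(F,u)=\sup\big\{\mathbb EV^2:\ V\ge0\text{ independent of }G,\ \ VG_u\le_{\rm cx}Z\big\}.\tag{2}$$

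### 2.2 Realizing $R$ with large $p$

Let gene $j$ have marginal $F_j$, with standardized version $Z_j$. Choose $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $R\preceq\Lambda$, so that $\lambda_j\ge1$. Fix $0<\eta<1/9$ and set

$$u_j=\frac{\eta^2}{2\sqrt{\lambda_j}},\qquad \mathcal K=\{A:\ 0\preceq A\preceq\Lambda,\ A_{jj}\le1\text{ for all }j\}.$$

**Step 1: a stopped diffusion.** Take $A\in\mathcal K$ and $U=A^{1/2}$. For a set $J$ of genes, let $D_J$ be its diagonal indicator matrix. Let $P_J$ project onto the eigenvectors of

$$M_J=U\Lambda^{-1/2}D_JU$$

with eigenvalues greater than one. With $W$ a standard Brownian motion in $\mathbb R^p$, start from $Y(0)=0$ and run

$$dY=(I-D_J)\,U\,(I-P_J)\,dW,\qquad J=J(v)=\{j:|Y_j(v)|=t_{u_j}\},\tag{3}$$

for times $0\le v\le1$. The set $J$ only grows, so the coefficient is constant between at most $p$ stopping times. Put $C(A)=\mathbb E\,Y(1)Y(1)^\top$.

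**Step 2: exact correction.** Set $A_0=R$, $\kappa=12\eta/(1+3\eta)<1$, and

$$A_{k+1}=\frac{A_k+3\eta(A_k+I)-C(A_k)}{12\eta}.\tag{4}$$

We will show that each $A_k$ lies in $\mathcal K$. Draw $k\ge0$ with probability $(1-\kappa)\kappa^k$, and let $Y$ be the endpoint of (3) for $A=A_k$.

**Step 3: the marginals.** Independently draw a nonnegative vector $(V_1,\dots,V_p)$ such that $V_jG_{u_j}\le_{\rm cx}Z_j$ for all $j$. Add conditionally independent, conditionally centered noise to each $V_jY_j$ so that it acquires the law of $Z_j$. Finally, restore the means and variances.

The projection in (3) is what produces the square root. Genes can be stopped one by one only while they do not share a strong common direction. When they do, that direction is stopped for the whole network. The two costs balance at $u_j\approx\lambda_j^{-1/2}$.

### 2.3 Time complexity and parameter tuning

One may take $\lambda_j=\|R\|$ for all $j$. By diagonal dominance, one may instead take the connectivities $\lambda_j=\sum_{j'}|R_{jj'}|$. The choice $\eta=1/\log s$ is asymptotically optimal.

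One run of (3) requires at most $p+1$ eigendecompositions. A numerical implementation would also have to approximate $C(A_k)$ and the one-dimensional couplings in Step 3. Our theorems concern the exact construction, and we do not analyze those numerical errors.

## 3 Comparison with Existing Simulators

In pairwise sharing, each Gamma block serves at most two genes. The output correlations are therefore nonnegative, and their off-diagonal row sums are at most one. For a module of $s$ genes with target correlation $1/2$, the factor is at most $2/(s-1)$.

The Gaussian copula method returns $X_j=F^{-1}(\Phi(G_j))$ for a suitably correlated normal vector. It also loses a power of $s$.

**Proposition 3.1.** *Let $F$ be a fixed negative binomial distribution. Let $R$ consist of two modules of $s/2\ge2$ genes, with correlation $1/2$ within modules and $-1/2$ between them. If a Gaussian copula realizes $bR+(1-b)I$, then $b\le Cs^{-c}$, where $c,C>0$ depend only on $F$.*

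By the next section, the construction of Section 2.2 loses only a logarithm on every network with $\|R\|\le s$.

## 4 Co-expression of Negative Binomial Read Counts

Let $F$ be negative binomial with size parameter $T$, so that $\sigma^2=\mu+\mu^2/T$. Define

$$\tau=\mu^2/\sigma^2,\qquad\omega=\mu/\sigma^2,\qquad\text{so that }\tau=(1-\omega)T.$$

The attenuation factor of Su, Zhang and Zhao is $1-\omega$. We include the limiting cases $\omega=1$ (Poisson) and $\omega=0$ (Gamma with shape $\tau$). For $y\le1$, put

$$h_\omega(y)=\int_0^1\frac{(1-v)\,dv}{(1-vy)\{1-(1-\omega)vy\}}.$$

This function is strictly increasing, with $h_\omega(0)=1/2$. For $0<\gamma<\infty$, define

$$y_*=\max\Big\{y\in(0,1]:\ y^2h_\omega(y)\le\frac1{2\gamma}\Big\},\qquad\beta(\gamma,\omega)=\gamma y_*^2.\tag{5}$$

Then $\beta\le1/\{2h_\omega(y_*)\}<1$. Set $\beta(0,\omega)=0$ and $\beta(\infty,\omega)=1$.

**Theorem 4.1.** *Suppose Assumption 1 holds, and let $s\to\infty$.*

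*(a) If $F$ is a fixed negative binomial distribution, then*
$$b_s^*(F)\sim\frac{\mu^2}{\sigma^2\log s}.$$
*More generally, $b_s^*(F)\sim\ell^2/\log s$ for any fixed $F$ whose mean lies $\ell<\infty$ standard deviations from the nearer end of its support.*

*(b) If $F$ varies in the family above, with $\tau/\log s\to\gamma\in[0,\infty]$ and $\omega\to\omega_0$, then $b_s^*(F)\to\beta(\gamma,\omega_0)$. In particular, $b_s^*(F)\to1$ if and only if $\tau/\log s\to\infty$.*

The function $y^2h_\omega(y)$ equals $-y-\log(1-y)$ for $\omega=0$, and $y+(1-y)\log(1-y)$ for $\omega=1$. Table 1 lists the resulting limits.

| $\gamma$ | 0.25 | 0.5 | 1 | 2 | 5 | 50 |
|---|---|---|---|---|---|---|
| $\omega=0$ (deep sequencing) | 0.22 | 0.35 | 0.49 | 0.61 | 0.73 | 0.91 |
| $\omega=1$ (Poisson) | 0.25 | 0.50 | 0.66 | 0.76 | 0.85 | 0.95 |

*Table 1: The limiting optimal factor $\beta(\gamma,\omega)$, computed from (5).*

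Sequencing more deeply sends $\omega$ to zero, but $\tau$ never exceeds $T$. Thus a second attenuation, caused by biological dispersion, remains whenever $T=O(\log s)$.

For fixed marginals, independent Poisson sampling costs nothing to first order. Applying part (a) to Gamma abundances and then sampling counts gives the factor $(1-\omega)T/\log s=\tau/\log s$, which is the unrestricted optimum.

## 5 Theoretical Properties

The first theorem is non-asymptotic and allows different marginals for different genes.

**Theorem 5.1.** *Let $F_1,\dots,F_p$ have finite positive variances, and let $R$ be any correlation matrix. The construction of Section 2.2 is well defined. Its output satisfies $X_j\sim F_j$ and*
$$\mathrm{Cor}(X_j,X_{j'})=(1-9\eta)\,\mathbb E(V_jV_{j'})\,R_{jj'},\qquad j\ne j'.$$
*In particular, if $\|R\|\le s$, then*
$$b(F,R)\ge(1-9\eta)\,B\Big(F,\frac{\eta^2}{2\sqrt s}\Big).$$

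The condition on $V_j$ involves only $F_j$ and $\lambda_j$. For a fixed negative binomial marginal and fixed $\eta$, the proof of Theorem 4.1(a) permits a constant $V_j$ with $V_j^2\sim\tau_j/\log\lambda_j$ as $\lambda_j\to\infty$. A hub gene therefore weakens its own edges without weakening the rest of the network.

The second theorem shows that the tail probability $s^{-1/2}$ is the right one, up to logarithmic factors.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For every integer $s\ge3$ and every $0<u<1/2$, there is a positive definite $s\times s$ correlation matrix $R$ with nonnegative entries such that, simultaneously for all $F$,*
$$b(F,R)\le B(F,u)+C\Big(\frac{\log s}{u\sqrt s}\Big)^{1/4}.$$

Together the two theorems give the square-root law.

**Corollary 5.3.** *Under Assumption 1, as $s\to\infty$,*
$$b_s^*(F)=\Big\{1+O\Big(\frac{\log\log s}{\log s}\Big)\Big\}B(F,s^{-1/2})+O\Big(\frac1{\log^2s}\Big).$$
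*The implied constants are absolute. They depend neither on $F$ nor on the number of genes.*

For symmetric signs and $s\times s$ matrices, this gives $1/b_s^*=\log s+O(\log\log s)$. That case is not new, and arXiv:2612.07169 has a sharper second term. The new content is the extension to all marginals and to networks of arbitrary dimension.

## 6 Discussion

Positive definiteness is the usual test of whether a correlation network is valid. For read counts it is insufficient, even after shrinking by any fixed factor and even when all correlations are nonnegative. In the bulk model of Su, Zhang and Zhao the cell types are independent, so our results apply to each cell type separately.

Two qualifications matter. First, $b_s^*$ is a worst case. Particular networks may be easier, and a single equicorrelated module with positive correlation needs no attenuation. Second, the errors in Corollary 5.3 decay slowly and we have not optimized the constants. Table 1 gives limits and is not a guarantee at realistic network sizes. Sharp finite-size bounds and a numerical implementation of (3) remain open.

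# Supplementary Materials

## A1 Proofs of Main Results

### A1.1 Technical Lemmas

The first two lemmas are quoted. The other two are proved in Sections A1.7 and A1.8. Below, $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma A1.1** (Strassen, 1965). *If $Y\le_{\rm cx}Z$ are integrable, there is a Markov kernel that carries the law of $Y$ to the law of $Z$ and has mean $y$ when started at $y$.*

**Lemma A1.2** (Bobkov and Ledoux, 2019, Chapter 6). *The empirical law $\hat\nu_m$ of $m\ge3$ independent standard normal variables satisfies $\mathbb E\,\mathcal W_2^2(\hat\nu_m,N(0,1))\le C(\log m)/m$, with $C$ absolute.*

**Lemma A1.3.** *Let $0<u'<u<1/2$.*

*(i) If $Y\le_{\rm cx}G$ and $|Y|\le t_u$, then $Y\le_{\rm cx}G_u$ and $\mathbb P(|Y|=t_u)\le2u$.*

*(ii) $(t_u/t_{u'})^2B(F,u)\le B(F,u')\le B(F,u)\le1/(1-2u)$.*

*(iii) $t_u^2=2\log(1/u)+O(\log\log(1/u))$ as $u\to0$.*

**Lemma A1.4.** *There is an absolute constant $C_1$ with the following property. For integers $m\ge3$ and $d\ge\log m$, put $\rho=C_1\sqrt{(\log m)/d}$ and $\varepsilon=C_1\sqrt{(d\log m)/m}$. There exist $g_1,\dots,g_m\in\mathbb R^d$ such that*

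*(i) $|\langle g_i,g_{i'}\rangle-d\,\mathbf 1\{i=i'\}|\le\rho d$ for all $i,i'$;*

*(ii) for every $\xi\in\mathbb R^d$, the empirical law of $(\langle g_i,\xi\rangle)_{i\le m}$ is within $\mathcal W_2$-distance $\varepsilon|\xi|$ of $N(0,|\xi|^2)$.*

### A1.2 Proof of Theorem 5.1

We first control the coordinates of the diffusion, then its covariance. The last two steps remove the covariance error and fit the marginals.

**Step 1.** Fix $A\in\mathcal K$. In (3), each $Y_j$ is a continuous martingale whose quadratic variation grows at rate at most $A_{jj}\le1$. By the Dambis–Dubins–Schwarz theorem, $Y_j(1)$ is a Brownian motion evaluated at a stopping time bounded by one. Jensen's inequality gives $Y_j(1)\le_{\rm cx}G$.

Since $|Y_j(1)|\le t_{u_j}$ and $J(v)$ increases with $v$, Lemma A1.3(i) yields

$$Y_j(1)\le_{\rm cx}G_{u_j},\qquad \mathbb ED_{J(v)}\preceq\mathrm{diag}(2u_j)=\eta^2\Lambda^{-1/2}\quad(v\le1).\tag{S1}$$

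**Step 2.** Let

$$\Delta=UW(1)-Y(1)=\int_0^1\{UP_J+D_JU(I-P_J)\}\,dW.$$

Because $P_J(I-P_J)=0$, Itô's isometry gives

$$\mathbb E\Delta\Delta^\top=\int_0^1\mathbb E\{UP_JU+D_JU(I-P_J)UD_J\}\,dv.$$

For the first term, use $P_J\preceq M_J$ and (S1):

$$\mathbb EP_J\preceq\eta^2U\Lambda^{-1}U\preceq\eta^2I.$$

The last inequality holds because $\|U\Lambda^{-1}U\|=\|\Lambda^{-1/2}A\Lambda^{-1/2}\|\le1$. Thus the first term is at most $\eta^2A$.

For the second term, put $H=\Lambda^{-1/4}D_JU(I-P_J)$. Then $H^\top H=(I-P_J)M_J(I-P_J)\preceq I$ and $H=D_JH$, so $HH^\top\preceq D_J$. Hence

$$D_JU(I-P_J)UD_J\preceq\Lambda^{1/2}D_J.$$

By (S1), the right side has expectation at most $\eta^2I$. We conclude that $\mathbb E\Delta\Delta^\top\preceq\eta^2(A+I)$.

The vector $UW(1)$ has covariance $A$. For every vector $a$, the Cauchy–Schwarz inequality therefore gives

$$|a^\top\{C(A)-A\}a|\le(2\eta+\eta^2)\,a^\top(A+I)a\le3\eta\,a^\top(A+I)a.\tag{S2}$$

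**Step 3.** If $A_k\in\mathcal K$, then (4) and (S2) imply $0\preceq A_{k+1}\preceq(A_k+I)/2$. Since $I\preceq\Lambda$, it follows that $A_{k+1}\in\mathcal K$. By induction this holds for all $k$.

Off the diagonal, (4) reads $C(A_k)=(1+3\eta)(A_k-\kappa A_{k+1})$. The entries of $A_k$ are bounded, so the following series telescopes. For $j\ne j'$,

$$\mathbb EY_jY_{j'}=(1-\kappa)\sum_{k\ge0}\kappa^kC(A_k)_{jj'}=(1-\kappa)(1+3\eta)R_{jj'}=(1-9\eta)R_{jj'}.$$

**Step 4.** Convex order is preserved by mixing and by multiplication with an independent variable. Thus (S1) gives $V_jY_j\le_{\rm cx}V_jG_{u_j}\le_{\rm cx}Z_j$.

Apply the kernels of Lemma A1.1 independently across $j$, conditionally on $(V,Y)$. The resulting variables have the laws of the $Z_j$, and their cross-moments are $\mathbb E(V_jV_{j'})\,\mathbb E(Y_jY_{j'})$. This proves the first claim.

For the second claim, take $\Lambda=sI$ and $V_1=\dots=V_p=V$, and optimize over $V$. The resulting factor is at most one by Lemma A1.3(ii), since $2u_j\le\eta^2$. ∎

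### A1.3 Proof of Theorem 5.2

We build a network of modules, decompose the module averages, and extract from them a variable $V$ that is feasible in (2).

**Step 1.** Put $\delta=\{\log s/(u\sqrt s)\}^{1/4}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim follows from $b(F,R)\le1$. Set

$$r=\lceil1/(u\delta^2)\rceil,\qquad m=\lfloor s/r\rfloor,\qquad d=\lceil\delta^{-4}\log s\rceil.$$

Since $s=(\log s)^2/(u^2\delta^8)$, we have $m\ge(\log s)^2/(4u\delta^6)\ge3$. Lemma A1.4 applies and gives

$$\rho\le C_1\delta^2,\qquad\varepsilon/\sqrt u\le3C_1\delta,\qquad1/\sqrt{ur}\le\delta.\tag{S3}$$

Let $\Gamma$ be the matrix with rows $g_i^\top$, and define

$$Q=\frac{\Gamma\Gamma^\top+\rho d\,\mathbf 1\mathbf 1^\top}{(1+3\rho)d}.$$

This matrix is positive semidefinite, has nonnegative entries, and satisfies $Q_{ii}<1$.

Form $m$ modules of $r$ genes each. Give two distinct genes in modules $i$ and $i'$ the correlation $Q_{ii'}$, including when $i=i'$. Add $s-mr$ uncorrelated genes. The resulting $R$ is positive definite and nonnegative, and does not depend on $F$.

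**Step 2.** Suppose a vector with marginals equal in law to $Z$ has correlation matrix $bR+(1-b)I$. Let $Y_i$ be its average over module $i$. Then $Y_i\le_{\rm cx}Z$ by Jensen's inequality, and

$$\mathbb EYY^\top=bQ+D/r,\qquad D=\mathrm{diag}(1-bQ_{ii})\preceq I.$$

Whenever a centered vector $Y$ has covariance $LL^\top$, it can be written as $Y=L\chi$ with $\mathbb E\chi\chi^\top=I$. Indeed, take $\chi=L^+Y+(I-L^+L)\chi'$, where $L^+$ is the pseudoinverse and $\chi'$ is an independent standard normal vector.

Apply this with $L=[\alpha\Gamma,\ \alpha\sqrt{\rho d}\,\mathbf 1,\ (D/r)^{1/2}]$ and $\alpha^2=b/\{(1+3\rho)d\}$. Writing $\nu^2=|N|^2/m$, we obtain

$$Y=\Gamma\xi+\zeta\mathbf 1+N,\qquad\mathbb E|\xi|^2=\frac b{1+3\rho},\quad\mathbb E\zeta^2\le\rho,\quad\mathbb E\nu^2\le\frac1r.\tag{S4}$$

**Step 3.** Define

$$V=\Big(|\xi|-\frac{2(\varepsilon|\xi|+\nu)}{\sqrt u}-2|\zeta|\Big)_+.$$

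We claim that $VG_u\le_{\rm cx}Z$, where $G$ is independent of $V$.

Condition on $(\xi,\zeta,N)$, and write $\mathbb E'$ for the conditional expectation. Let $Y^*$ be a uniformly chosen coordinate of $Y$. By Lemma A1.4(ii), it can be coupled with a standard normal $G$ so that

$$\big\{\mathbb E'(Y^*-\zeta-|\xi|G)^2\big\}^{1/2}\le\varepsilon|\xi|+\nu.$$

Suppose $0\le x<Vt_u$. Put $z=\min(x/V,z_u)$ and $w=\mathbb P(G>z)\ge u$. Since $z\ge0$, we have $w\le2\varphi(z)$, and hence $\sqrt w\le2\varphi(z)/\sqrt u$. By Cauchy–Schwarz,

$$\begin{aligned}\mathbb E'(Y^*-x)_+&\ge\mathbb E'\big[(Y^*-x)\mathbf 1\{G>z\}\big]\\&\ge|\xi|\varphi(z)-(\varepsilon|\xi|+\nu)\sqrt w-|\zeta|w-xw\\&\ge V\varphi(z)-xw=\mathbb E'(VG_u-x)_+.\end{aligned}$$

The final equality uses $\{VG_u>x\}=\{G>z\}$ and $\mathbb E[G_u\mathbf 1\{G>z\}]=\varphi(z)$. If $x\ge Vt_u$, then $\mathbb E'(VG_u-x)_+=0$ and the inequality is trivial. The same argument applies to $-Y^*$.

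Now remove the conditioning, and use $Y^*\le_{\rm cx}Z$ together with (1). This proves the claim.

By (2), Minkowski's inequality, (S3) and (S4),

$$\sqrt{B(F,u)}\ge(\mathbb EV^2)^{1/2}\ge\Big(1-\frac{2\varepsilon}{\sqrt u}\Big)\sqrt{\frac b{1+3\rho}}-\frac2{\sqrt{ur}}-2\sqrt\rho\ge\sqrt b-C'\delta$$

for an absolute constant $C'$. Since $b\le1$, we conclude that $b\le B(F,u)+2C'\delta$. ∎

### A1.4 Proof of Corollary 5.3

Apply Theorem 5.1 with $\eta=1/\log s$, and Theorem 5.2 with $u_2=(\log s)^9/\sqrt s$. Passing to a principal submatrix cannot decrease $b(F,\cdot)$. With $u_1=\eta^2/(2\sqrt s)$, Assumption 1 therefore gives, for large $s$,

$$(1-9/\log s)\,B(F,u_1)\le b_s^*(F)\le B(F,u_2)+C/\log^2s.$$

By Lemma A1.3(iii), $t_u^2=\log s+O(\log\log s)$ for each of $u=u_1$, $s^{-1/2}$ and $u_2$. Lemma A1.3(ii) then compares both bounds with $B(F,s^{-1/2})$. ∎

### A1.5 Proof of Theorem 4.1

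Put $u=s^{-1/2}$ and $t=t_u$, so that $t^2\sim\log s$. By Corollary 5.3, it suffices to evaluate $B(F,u)$.

**Step 1: part (a).** If $VG_u\le_{\rm cx}Z$, then $VG_u$ takes values in the convex hull of the support of $Z$. Since $G_u$ equals each of $\pm t$ with positive probability, $Vt\le\ell$. Hence $B(F,u)\le\ell^2/t^2$.

Conversely, fix $0<\ell'<\ell$ and set $a=\ell'/t$. For $x\ge\ell'$, we have $\mathbb E(aG_u-x)_+=0$. For $0\le x<\ell'$, this quantity is at most $a$, which tends to zero, whereas

$$\mathbb E(\pm Z-x)_+\ge\mathbb E(\pm Z-\ell')_+>0.$$

By (1), $aG_u\le_{\rm cx}Z$ for large $s$. Thus $B(F,u)\sim\ell^2/\log s$. For a negative binomial law, $\ell^2=\tau$.

The bound $B(F,u)\le\tau/t^2$ also settles part (b) when $\gamma=0$. From now on $\gamma>0$, so $\tau\to\infty$.

**Step 2: the rate function.** The negative binomial generating function gives $\log\mathbb Ee^{-\theta Z}=\tau K_\omega(\theta/\sqrt\tau)$, where

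$$K_\omega(v)=v-\frac1{1-\omega}\log\Big\{1+\frac{1-\omega}\omega(1-e^{-\omega v})\Big\}.$$

We set $K_\omega=\infty$ where the argument of the logarithm is not positive. The limiting cases are $K_0(v)=v-\log(1+v)$ and $K_1(v)=v-1+e^{-v}$.

The derivative $y=K_\omega'(v)$ ranges over $(-\infty,1)$, and direct differentiation gives

$$K_\omega''(v)=(1-y)\{1-(1-\omega)y\}.$$

Integrating the reciprocal twice shows that the Legendre transform of $K_\omega$ is $y^2h_\omega(y)$ for $y\le1$. It is infinite for $y>1$.

**Step 3: the upper bound.** Only $\gamma<\infty$ needs an argument. Suppose $VG_u\le_{\rm cx}Z$. The function $x\mapsto\cosh(c\sqrt x)$ is convex on $[0,\infty)$. So for $\theta>0$,

$$\mathbb Ee^{-\theta Z}\ge\mathbb E\cosh(\theta VG_u)\ge\mathbb E\cosh\big(\theta\sqrt{\mathbb EV^2}\,G_u\big)\ge u\exp\big(\theta t\sqrt{\mathbb EV^2}\big).$$

Take $\theta=v\sqrt\tau$, take logarithms and divide by $\tau$. The number $y=\limsup\sqrt{B(F,u)/\gamma}$ then satisfies

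$$vy-K_{\omega_0}(v)\le\frac1{2\gamma}\qquad\text{for all }v>0.$$

By Step 2, $y\le y_*$. Thus $\limsup B(F,u)\le\beta$, where $\beta=\beta(\gamma,\omega_0)$.

**Step 4: the lower bound.** Fix $0<a<\sqrt\beta$. We show that $aG_u\le_{\rm cx}Z$ for large $s$. If not, (1) provides a subsequence, a fixed sign $\epsilon\in\{-1,1\}$, and points $0\le x_s<at$ such that

$$\mathbb E(-\epsilon Z-x_s)_+<\mathbb E(aG_u-x_s)_+\le\mathbb E(aG-x_s)_+\le e^{-x_s^2/(2a^2)}.\tag{S5}$$

Suppose first that $x_s\to x<\infty$ along a further subsequence. By Step 2, $Z$ converges in law to $G$, and it has unit variance. Hence $\mathbb E(G-x)_+\le\mathbb E(aG-x)_+$, which is impossible because $a<1$.

Otherwise $x_s\to\infty$, and we may assume $x_s/\sqrt\tau\to y$. If $\gamma<\infty$, then $y\le a/\sqrt\gamma<y_*$. If $\gamma=\infty$, then $y=0$. In both cases (5) and the monotonicity of $h_{\omega_0}$ give

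$$h_{\omega_0}(\epsilon y)\le\frac1{2\beta}<\frac1{2a^2}.\tag{S6}$$

For every real $\theta$,

$$x_s^{-2}\log\mathbb E\exp(-\epsilon\theta x_sZ)\longrightarrow y^{-2}K_{\omega_0}(\epsilon\theta y),$$

where the limit means $\theta^2/2$ if $y=0$. This limit is finite near zero, lower semicontinuous and essentially smooth.

Under these conditions the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle for $-\epsilon Z/x_s$. Its speed is $x_s^2$, and its rate is the Legendre transform $z^2h_{\omega_0}(\epsilon yz)$, which is continuous at $z=1$. Consequently

$$\mathbb E(-\epsilon Z-x_s)_+\ge\mathbb P(-\epsilon Z>x_s+1)\ge\exp\big[-x_s^2\{h_{\omega_0}(\epsilon y)+o(1)\}\big].$$

By (S6), this contradicts (S5). Hence $\liminf B(F,u)\ge\beta$.

The last assertion of part (b) follows by passing to subsequences, since $\beta<1$ for finite $\gamma$. ∎

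### A1.6 Proof of Proposition 3.1

Let $a_k$ be the orthonormal Hermite coefficients of $(F^{-1}\circ\Phi-\mu)/\sigma$. A latent correlation $\rho$ produces the correlation $f(\rho)=\sum_{k\ge1}a_k^2\rho^k$.

The function $f$ is continuous and nondecreasing on $[-1,1]$ (Cario and Nelson, 1997). It is analytic in the interior, with $f'(0)=a_1^2>0$. It therefore has a continuous inverse $\psi$, which is analytic near zero.

Since $F$ is not symmetric, some even coefficient is nonzero, so $f(-\rho)>-f(\rho)$ for $\rho>0$. It follows that

$$e(x)=-\psi(-x)-\psi(x)>0\qquad\text{for }0<x\le-f(-1).$$

Analyticity at zero and compactness give $e(x)\ge c_0x^k$ on this interval, for some $c_0>0$ and some integer $k\ge1$.

With $r=s/2$ and $x=b/2$, each row of the latent correlation matrix sums to $1+(r-1)\psi(x)+r\psi(-x)$. Positive semidefiniteness makes this sum nonnegative, so $r\,e(x)\le1$. Thus $b\le2(c_0r)^{-1/k}$. ∎

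### A1.7 Proof of Lemma A1.3

(i) For $0\le x\le z_u$, we have $\mathbb E(G_u-x)_+=\mathbb E(G-x)_+\ge\mathbb E(Y-x)_+$. On $[z_u,t_u]$, the function $\mathbb E(G_u-x)_+=u(t_u-x)$ is linear. The convex function $\mathbb E(Y-x)_+$ is no larger at either endpoint, and hence no larger throughout. Both functions vanish for $x\ge t_u$. The same holds for $-Y$, so (1) applies.

Moreover,
$$(t_u-z_u)\,\mathbb P(\pm Y=t_u)\le\mathbb E(\pm Y-z_u)_+\le u(t_u-z_u),$$
which gives the probability bound.

(ii) By Jensen's inequality, $G_u\le_{\rm cx}G$. Part (i) then gives $G_u\le_{\rm cx}G_{u'}$ and $(t_u/t_{u'})G_{u'}\le_{\rm cx}G_u$, which prove the first two inequalities.

For the last, note that $\mathrm{Var}(G\mid G>z_u)=1-t_u(t_u-z_u)\le1$. Thus $\mathbb EG_u^2\ge1-2u$, while feasibility in (2) requires $\mathbb EV^2\,\mathbb EG_u^2\le1$.

(iii) This follows from $t_u=\varphi(z_u)/u$ and the Mills ratio bounds $z_u<t_u\le z_u+1/z_u$. ∎

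### A1.8 Proof of Lemma A1.4

Take the $g_i$ independent and standard normal, and let $C$ denote absolute constants. Since $d\ge\log m$, Bernstein's inequality and a union bound give (i) with probability at least $3/4$, once $C_1$ is large enough. On this event, $\max_i|g_i|\le C\sqrt d$.

For a unit vector $\xi$, let $f(\xi)$ be the distance in (ii). It is an $m^{-1/2}$-Lipschitz function of the standard normal vector $(\langle g_i,\xi\rangle)_{i\le m}$. By Lemma A1.2 and Gaussian concentration,

$$\mathbb P\big\{f(\xi)>C\sqrt{(\log m)/m}+x\big\}\le e^{-mx^2/2}.$$

The unit sphere has a $1/m$-net with at most $(3m)^d$ points. With probability at least $3/4$, therefore, $f\le C\sqrt{(d\log m)/m}$ on the net.

On both events, moving from a unit vector to its nearest net point changes $f$ by at most $\max_i|g_i|/m\le C\sqrt d/m$. Enlarging $C_1$ gives (ii) for unit vectors, and the general case follows by scaling. ∎
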